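# Exact complexity of entailment of temporal attribute implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triska and Vychodil proved that entailment of temporal attribute implications, with time points written in binary, is NP-hard and belongs to EXPSPACE. We show that it is EXPSPACE-complete for every fixed non-empty set of attributes, and EXPTIME-complete for predictive formulas. Both lower bounds hold for one attribute and a theory consisting of one formula, with a bounded number of atoms in the whole instance. For one attribute and one formula, we determine the complexity for all fixed sizes of the two antecedents. We also prove a trichotomy for theories whose formulas have one-atom consequents: entailment is decidable in polynomial time for one formula, EXPTIME-complete for two, and EXPSPACE-complete for three or more.

## 1 Introduction

Whether an if-then rule follows from other rules is the basic question behind removing redundancy from a set of dependencies. For ordinary attribute implications, it can be answered in linear time. Triska and Vychodil [10] studied the question for formulas

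$$\{y_1^{i_1},\dots,y_m^{i_m}\}\Rightarrow\{z_1^{j_1},\dots,z_n^{j_n}\},$$

whose *atoms* are attributes annotated by integer time points, and which must hold under every shift of time. They gave a complete axiomatization and proved that, for a fixed set of attributes, entailment is NP-hard and belongs to EXPSPACE. For *predictive* formulas, whose consequents do not precede their antecedents, they gave a pseudo-linear algorithm. This places the predictive problem between NP-hardness and EXPTIME.

In this paper, we close both gaps and locate the points at which the complexity changes. Time points are always written in binary.

First, we consider one attribute and ask whether one formula $E\Rightarrow F$ entails another formula $A\Rightarrow B$. For fixed sizes $e=|E|\ge1$ and $a=|A|$, the answer is the following (Theorem 8).

| sizes | complexity |
|---|---|
| $a<e$ | trivial |
| $1=e\le a$ | NP-complete |
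| $2\le e=a$ | EXPTIME-complete |
| $2\le e<a$ | EXPSPACE-complete |

For predictive formulas, both of the last two cases are EXPTIME-complete. The exponential lower bounds need only a bounded number of atoms. For instance, there is a constant $c$ such that deciding

$$\bigl\{\{y^0,y^1\}\Rightarrow\{y^{j_1},\dots,y^{j_c}\}\bigr\}\ \vdash\ \{y^{i_1},y^{i_2},y^{i_3}\}\Rightarrow\{y^{i_4}\}$$

from the $c+4$ integers involved is EXPSPACE-complete.

Second, we consider theories consisting of *clauses*, i.e., formulas with one-atom consequents. Over any fixed non-empty set of attributes, entailment is in P for one clause, EXPTIME-complete for two, and EXPSPACE-complete for three or more (Corollary 17). The case of two clauses takes the most work, for both bounds.

Sections 2 and 3 contain related work and preliminaries. Section 4 develops the tools shared by the reductions. Section 5 deals with a single formula and Section 6 with a fixed number of clauses. Section 7 concludes.

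## 2 Related Work

The closest lower bounds concern games with one counter. Countdown games are EXPTIME-complete [9], and reachability games on succinct one-counter systems are EXPSPACE-complete [6]. Jančar, Osička, and Sawa [7] prove both facts by writing a computation table as one sequence, and we use their recurrence in Lemma 3. Brandt et al. [3] prove EXPSPACE-hardness for propositional programs of the richer language datalogMTL. In these reductions, the numbers of states or rules grow with the input. If the numbers of attributes and formulas may grow as well, hardness of entailment is a routine adaptation of this work. Our results concern instances in which these numbers are fixed and as small as possible.

Robot games on the integer line have no control states. Arul and Reichert [1] proved that they are EXPTIME-complete, with the sets of moves being part of the input. We use their upper bound for the case $e=a$. Our lower bound for this case strengthens theirs to two moves for one player and boundedly many for the other.

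Storing several sets of numbers in distinct residue classes of one set is a known technique. Jeż and Okhotin [8] use it for equations with union, intersection, and addition of sets. Lemma 6 is a variant of this idea based on Sidon sets, adapted to a setting which cannot afford one rule for each simulated rule. Hardness for a single rule is also known in Datalog [4], where variables and predicates of unbounded arity are available.

Finally, clauses over one attribute are the update rules of one-dimensional $\mathcal U$-bootstrap percolation [2]. Hartarsky and Mezei [5] use eventual periodicity of such processes to compute a parameter of two-dimensional models. In this terminology, Section 6 classifies by the number of rules the problem of whether a finite set infects a given site. We are not aware of an earlier classification of this kind.

## 3 Preliminaries

We follow the notation of [10]. For a finite non-empty set $Y$ of attributes, $\mathcal T_Y=\{y^i\mid y\in Y,\ i\in\mathbb Z\}$ is the set of atoms, and $M+j=\{y^{i+j}\mid y^i\in M\}$. A formula is an expression $E\Rightarrow F$ with finite $E,F\subseteq\mathcal T_Y$. It is *predictive* if $E,F\neq\emptyset$ and no time point in $E$ exceeds a time point in $F$.

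A set $M$ is a *model* of a theory (a set of formulas) $\Sigma$ if $E+i\subseteq M$ implies $F+i\subseteq M$ for all $E\Rightarrow F\in\Sigma$ and $i\in\mathbb Z$. The least model containing $A$ is the *closure* $[A]_\Sigma$. It results from $A$ by *forward chaining*, i.e., by adding $F+i$ whenever $E+i$ is present. We call this step an *application at $i$*.

**Proposition 1** ([10]). *We have $\Sigma\vdash A\Rightarrow B$ iff $B\subseteq[A]_\Sigma$. For finite $\Sigma$, this is decidable in exponential space. If $\Sigma$ and $A\Rightarrow B$ are predictive, it is decidable in exponential time.*

The first sentence may be taken as the definition of $\vdash$. The consequent atom of a clause is its *head*, and the atoms of its antecedent are its *premises*. A clause is *normalized* if its head has time $0$, which can always be arranged by a shift.

If there is one attribute, we identify $y^i$ with $i$. All intervals consist of integers, and sums and multiples of sets are taken elementwise. Hardness refers to polynomial-time many-one reductions.

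The upper bound for robot games reads as follows.

**Proposition 2** ([1, Theorem 14]). *Given finite non-empty $U,V\subseteq\mathbb Z$, let $X$ be the least set which contains $0$ and contains $x$ whenever for each $v\in V$ there is $u\in U$ with $x+v+u\in X$. Membership of a given integer in $X$ is decidable in exponential time.*

We also use the classical bound for the Frobenius problem, see [1, Section 4.2]: if some positive integers are at most $W$ and have greatest common divisor $g$, then every multiple of $g$ which is at least $W^2$ is a sum of them, with repetitions allowed.

## 4 Computations, Networks, and Codes

In this section, we describe computations by theories of bounded size, bring the theories to a normal form, and encode their atoms by integers. Here we freely use auxiliary attributes. The parameter $N$ is always assumed to be sufficiently large.

**Lemma 3.** *For each of the classes EXPTIME and EXPSPACE, one can compute in polynomial time from a binary number $N$ a set $\Pi_N$ of clauses with non-empty antecedents, a finite set $S_N$ of atoms, and an atom $\gamma_N$, such that deciding $\gamma_N\in[S_N]_{\Pi_N}$ is hard for the class. Only the time points in these objects depend on $N$. In the EXPTIME case, each premise precedes its head by $1$, $N-1$, $N$, or $N+1$.*

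*Proof.* By padding, the class has a hard language over $\{0,1\}$ which is decided by a one-tape machine in time, respectively space, $O(2^n)$. Consider a deterministic machine which starts on the left end of the tape $\triangleright\,\square^{N-2}\triangleleft$ and never overwrites or passes the end markers. It counts its cells, writes $N$ in binary as $1w$, and decides whether $w$ is in the language. The tape suffices because $N\ge2^{|w|}$. The machine accepts by staying forever on $\triangleright$ in a special state. In the EXPTIME case, it needs at most $N^3$ steps.

Let $\Delta$ be the finite set of cell contents, including the state if the cell is scanned. Let $\mathsf{acc}\in\Delta$ be the accepting content of the first cell. For $0\le i<N$, let $s(jN+i)$ be the content of cell $i$ after $j$ steps, and put $s(-1)=\triangleleft$. As in [7], there is a map $f$, independent of $N$, with

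$$s(t+N)=f\bigl(s(t-1),s(t),s(t+1)\bigr)\qquad(t\ge0).$$

At an end marker, $f$ ignores the argument which lies beyond the marker.

We take the attributes $\Delta\cup\{\mathsf c,\mathsf r\}$ and the clauses

$$\{\mathsf c^0\}\Rightarrow\{\mathsf c^{N}\},\qquad \{\mathsf c^0\}\Rightarrow\{\mathsf c^{N+1}\},\qquad \{\mathsf r^0,\mathsf c^0\}\Rightarrow\{\mathsf r^1\},\qquad \{\mathsf r^0\}\Rightarrow\{\square^1\},$$

$$\{\sigma_1^{-1},\sigma_2^0,\sigma_3^1\}\Rightarrow\{f(\sigma_1,\sigma_2,\sigma_3)^N\}\qquad(\sigma_1,\sigma_2,\sigma_3\in\Delta).$$

Put $S_N=\{\mathsf c^{-N(N-4)},\ \mathsf r^0,\ \triangleleft^{-1},\ s(0)^0,\ \triangleleft^{N-1}\}$.

In the closure, $\mathsf c$ holds exactly at the times $-N(N-4)+iN+j$ with $0\le j\le i$. Within $[0,N-1]$, these form the interval $[0,N-4]$. Hence $\mathsf r$ holds exactly on $[0,N-3]$ and supplies the blanks on $[1,N-2]$. By induction on $t$, the atoms of the closure over $\Delta$ are exactly the atoms $s(t)^t$ with $t\ge-1$.

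For EXPTIME, take $\gamma_N=\mathsf{acc}^{N^4}$. For EXPSPACE, add the clauses $\{\mathsf{acc}^0\}\Rightarrow\{\mathsf h^0\}$ and $\{\sigma^0,\mathsf h^1\}\Rightarrow\{\mathsf h^0\}$ for $\sigma\in\Delta$, and take $\gamma_N=\mathsf h^0$. ∎

Note that all atoms of $[S_N]_{\Pi_N}$ have time at least $-N^2$, and that $\mathsf c^{jN}$ is among them for every $j\ge0$.

The next definition introduces the normal form.

**Definition 4.** A *network* consists of a finite set $V$ of *vertices* and two finite subsets of $V\times\mathbb Z\times V$, the *edges* of colors $1$ and $2$. An edge $(v,\delta,w)$ *leaves* $v$, *reads* $w$, and has *offset* $\delta$. We require that $v\ne w$ for each edge, and that edges of both colors leave each vertex. The edge $(v,\delta,w)$ is *true at $t$* in $Z\subseteq\mathcal T_V$ if $w^{t+\delta}\in Z$.

Let $S\subseteq\mathcal T_V$ be a finite set of *seeds*.

- The *disjunctive solution* is the least $Z\supseteq S$ containing $v^t$ whenever, for some color, all edges of that color leaving $v$ are true at $t$.
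- The *conjunctive solution* is the least $Z\supseteq S$ containing $v^t$ whenever, for each color, some edge of that color leaving $v$ is true at $t$.

**Lemma 5.** *Let $\Pi$ be a finite set of normalized clauses with non-empty antecedents and let $S$ be a finite set of atoms. For either kind of solution, there are $K\ge2$ and a network with seeds whose solution $Z$ satisfies*

$$v^{Kt+j}\in Z\iff v^t\in[S]_\Pi\qquad(0\le j<K)$$

*for each original attribute $v$. The construction takes polynomial time. The number $K$ and the numbers of vertices and edges do not depend on the time points, and there are $K|S|$ seeds. Moreover:*

1. *each offset is $-1$ or has the form $K\delta+j$, where $0<j<K$ and $\delta$ is $-1$ or the time of a premise;*
2. *each edge leaving an original attribute has both colors;*
3. *each other vertex either never holds, or holds at $t$ iff a fixed $\wedge,\vee$-combination of atoms $w^{t+K\delta+j}$ holds, with $w$ original and $\delta,j$ as in 1.*

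*Proof.* We may assume that each attribute heads a clause. Indeed, take a new attribute $\mathsf o$ and add $\{\mathsf o^{-1}\}\Rightarrow\{v^0\}$ for every $v$, including $\mathsf o$. These clauses never apply.

Let $\varphi_v$ be the disjunction of the antecedents of the clauses with head $v^0$, each read as a conjunction. Write $\varphi_v\vee\varphi_v$ as a binary tree whose root has depth $1$, and make its inner nodes new vertices. Let $K$ exceed all depths.

The vertex $v$ reads the root with offset $-1$ in both colors. A node of depth $j$ reads an inner child with offset $-1$. For a child which is a leaf $w^\delta$, it reads $w$ with offset $K\delta+j$. For the disjunctive solution, the two edges of a $\vee$-node get different colors, and each edge of a $\wedge$-node gets both colors. For the conjunctive solution, the roles of $\vee$ and $\wedge$ are exchanged. The seeds are the atoms $v^{Kt+j}$ with $v^t\in S$ and $0\le j<K$.

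A node of depth $j$ then holds at $t-j$ iff its subexpression holds when $w^\delta$ is read as $w^{t+K\delta}\in Z$. Thus each residue class of times modulo $K$ carries an independent copy of forward chaining for $\Pi$, and all claims follow. ∎

A network is *separated* if no vertex is read by edges of both colors. Every network can be made separated by *splitting*. We replace each vertex $v$ by twins $v_1,v_2$, each edge $(v,\delta,w)$ of color $i$ by the edges $(v_1,\delta,w_i)$ and $(v_2,\delta,w_i)$ of color $i$, and each seed $v^t$ by $v_1^t$ and $v_2^t$. In either kind of solution, both twins hold exactly when $v$ did.

Number the vertices of a separated network by $0,\dots,|V|-1$ and let $m$ be a multiple of $7^{|V|}$. Unless stated otherwise, $m=7^{|V|}$. For the $j$th vertex $v$, choose $r_v\in[0,m-1]$ with $r_v\equiv7^j\pmod{7^{|V|}}$. Put

$$\kappa(v^t)=mt+r_v,\qquad D_i=\{m\delta+r_w-r_v\mid (v,\delta,w)\text{ is an edge of color }i\}.$$

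The values of the injective map $\kappa$ are called *codes*. An edge with a negative offset yields a negative element of $D_i$.

**Lemma 6.** *The following hold for a separated network.*

1. *The codes in $\kappa(v^t)+D_i$ are exactly the numbers $\kappa(w^{t+\delta})$ for edges $(v,\delta,w)$ of color $i$.*
2. *If both $x+D_1$ and $x+D_2$ contain a code, then $x$ is a code.*
3. *$D_1\cap D_2=\emptyset$.*

*Proof.* By uniqueness of expansions in base $7$, a sum of at most three numbers $r_v$, taken modulo $m$, determines the multiset of its summands. All congruences below are modulo $m$.

For 1, let $(v',\delta,w)$ be an edge with $r_v+r_w-r_{v'}\equiv r_p$. Then $\{v,w\}=\{v',p\}$, and $w\ne v'$ gives $v=v'$. Conversely, an edge leaving $v$ yields the stated code.

For 2, let $x+r_w-r_v\equiv r_p$ and $x+r_{w'}-r_{v'}\equiv r_{p'}$ for edges of colors $1$ and $2$, respectively. Then $\{p,v,w'\}=\{p',v',w\}$ as multisets. We have $w\ne v$, and $w\neq w'$ by separation. So $w=p$ and $x\equiv r_v$.

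For 3, $r_w-r_v\equiv r_{w'}-r_{v'}$ gives $w\in\{v,w'\}$, which is impossible for edges of different colors. ∎

## 5 Entailment by a Single Formula

In this section, there is one attribute. We first show that one formula can compute a conjunctive solution. Each atom of the network is represented by a block of $e$ consecutive integers. Color $1$ supplies the first point of the block, and color $2$ supplies the others.

Fix $e\ge2$ and put $q=e+1$. For a separated network with seeds $S$, let

$$E=[0,e-1],\qquad F=(-qD_1)\cup\bigl(-qD_2+[1,e-1]\bigr),\qquad A_S=q\kappa(S)+E. \tag{1}$$

Let $Z$ be the conjunctive solution. Call a vertex *balanced* if, at every time, it has a true outgoing edge of color $1$ iff it has one of color $2$. If all edges leaving a vertex have both colors, then its twins are balanced after splitting.

**Lemma 7.** *For a balanced vertex $v$, we have $v^t\in Z$ iff $q\kappa(v^t)\in[A_S]_{\{E\Rightarrow F\}}$.*

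*Proof.* Put $X=\kappa(Z)$ and $M=A_S\cup(qX+F)$. For $x\in\mathbb Z$ and $1\le j<e$, we have

$$qx\in M\iff x\in\kappa(S)\ \text{ or }\ x+D_1\text{ meets }X,$$
$$qx+j\in M\iff x\in\kappa(S)\ \text{ or }\ x+D_2\text{ meets }X.$$

By Lemma 6, it follows that $qx+E\subseteq M$ iff $x\in X$. No other shift of $E$ is contained in $M$, because $M$ has no element congruent to $-1$ modulo $q$. Hence $M$ is a model.

Conversely, induction along the construction of $Z$ shows that the closure of $A_S$ contains $qx+E$, and hence $qx+F$, for each $x\in X$. So $M$ is the closure. The first equivalence and Lemma 6(1) now give the claim for balanced $v$. ∎

**Theorem 8** (one formula). *Fix $e\ge1$ and $a\ge0$. Over one attribute, the problem of deciding $\{E\Rightarrow F\}\vdash A\Rightarrow B$ for $|E|=e$ and $|A|=a$ is*

1. *equivalent to $B\subseteq A$ if $a<e$;*
2. *NP-complete if $1=e\le a$;*
3. *EXPTIME-complete if $2\le e=a$;*
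4. *EXPSPACE-complete if $2\le e<a$.*

*Its restriction to predictive formulas is EXPTIME-complete whenever $2\le e\le a$. The EXPTIME and EXPSPACE lower bounds hold with $E=[0,e-1]$, $|B|=1$, and $|F|$ bounded by a constant depending only on $e$.*

*Proof.* In case 1, the formula is never applied.

In case 2, we may assume $E=\{0\}$. Then $b$ is in the closure iff it is the sum of an element of $A$ and a non-negative integer combination of $F$. This is an instance of integer programming, so the problem is in NP. Hardness follows from unbounded subset sum as in [10]: let $F$ consist of the given non-negative numbers, let $B$ consist of the target, and let $A$ consist of $0$ and $a-1$ numbers above the target.

*Upper bounds.* Proposition 1 covers case 4 and the predictive restriction. In case 3, the formula is never applied unless $A$ is a shift of $E$, so we may assume $A=E$. Let $X$ be the set from Proposition 2 for $V=E$ and $U=-(E\cup F)$. That is, $X$ is the least set containing $0$ and every $x$ with $x+E\subseteq X+(E\cup F)$. The set $X+(E\cup F)$ is a model containing $E$. By induction along the construction of $X$, it is contained in the closure of $E$. So it equals the closure, and $|B|\cdot|E\cup F|$ tests of membership in $X$ decide the instance.

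*EXPSPACE-hardness.* Apply the conjunctive version of Lemma 5 to the EXPSPACE family of Lemma 3. We first reduce the number of seeds.

Add a pair of vertices which read each other in both colors, and a vertex $\mathsf s$ which reads one of them in both colors. The pair never holds. For every seed $v^t$, add the edge $(v,-t,\mathsf s)$ in both colors, and let $\mathsf s^0$ be the only seed. The new edge is true exactly at $t$, so the solution on the old vertices is unchanged.

Now split the network, so that $S=\{\mathsf s_1^0,\mathsf s_2^0\}$, and add the edge $(\mathsf s_1,0,\mathsf s_2)$ of color $2$. The network stays separated. Its solution is unchanged because the edge of color $1$ leaving $\mathsf s_1$ is never true. Take $E$ and $F$ from (1) and put

$$A=\bigl(q\kappa(\mathsf s_2^0)+E\bigr)\cup\{q\kappa(\mathsf s_1^0)\}\subseteq A_S .$$

Owing to the last edge, the application at $q\kappa(\mathsf s_2^0)$ adds $q\kappa(\mathsf s_1^0)+[1,e-1]$. Hence $A$ and $A_S$ have the same closure. By Lemma 7, it contains $q\kappa(\mathsf h_1^0)$ iff $\gamma_N\in[S_N]_{\Pi_N}$.

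This settles $a=e+1$. For larger $a$, add to $A$ the required number of points $q\kappa(\mathsf c_1^{jKN})$ with $j\ge0$, all of which are in the closure already. The number of edges does not depend on $N$, so $|F|$ is bounded.

*EXPTIME-hardness.* Apply the conjunctive version of Lemma 5 to the EXPTIME family, split, and use Lemma 7. We obtain hard instances $\{E\Rightarrow F\}\vdash A\Rightarrow\{b\}$ with $|F|$ and $|A|$ bounded. All offsets are negative, so $\min F\ge q$. By Lemma 6(3), the only shift of $E$ contained in $E\cup F$ is $E$ itself.

Shift $A$ and $b$ so far to the right that $\mu=\min A$ satisfies $\mu>\max F+1$ and $\max F<b<2\mu$. We claim that

$$\{E\Rightarrow F\}\vdash A\Rightarrow\{b\}\iff\{E\Rightarrow F\cup A\}\vdash E\Rightarrow\{b\}.$$

On the right, the application at $0$ produces $E\cup F\cup A$. By induction, the part of the closure below $\mu$ remains $E\cup F$, and all other applications are at points $i\ge\mu$. Besides $i+F$, such an application adds only $i+A$, which lies above $b$. Points above $b$ cannot help to derive $b$, since every application adds only points above its antecedent. This proves the claim.

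Both formulas on the right are predictive and have antecedents of size $e$. For the predictive case with $a>e$, add $-2,-4,\dots,-2(a-e)$ to the antecedent of $E\Rightarrow\{b\}$. These points stay isolated and take part in no application. ∎

Since unused attributes do not affect entailment, Theorem 8 and Proposition 1 settle both problems of [10].

**Corollary 9.** *For every fixed finite non-empty $Y$, entailment from finite theories is EXPSPACE-complete, and its restriction to predictive theories and formulas is EXPTIME-complete.* ∎

*Remark 1.* By the time hierarchy theorem, the pseudo-linear algorithm of [10] cannot be replaced by a polynomial one, even for one attribute and one formula. This needs no unproved assumption.

## 6 Entailment by a Fixed Number of Clauses

In this section, $\Sigma$ consists of a fixed number of normalized clauses over an arbitrary $Y$, and $A\Rightarrow B$ is an arbitrary formula. We begin with the upper bounds, for which two simplifications are useful.

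First, a clause $\emptyset\Rightarrow\{y^0\}$ makes $y$ true at all times. We may then delete the clauses with head $y^0$ and all other occurrences of $y$.

Second, suppose a clause has a premise whose attribute heads no clause. Then it can be applied at no more than $|A|$ points, which are known in advance. We test these applications using an algorithm for the remaining clauses, add the resulting heads to $A$, and repeat until nothing changes. This takes polynomially many calls.

Thus we may assume that antecedents are non-empty and that each attribute occurring in $\Sigma$ heads a clause. We may also assume that $B$ consists of one atom over such an attribute, and ignore all other attributes.

**Theorem 10** (one clause). *Entailment from one clause is decidable in polynomial time.*

*Proof.* There is now one attribute. Let the clause be $E\Rightarrow\{0\}$ and let $B=\{b\}$. The case $0\in E$ is trivial, so assume $0\notin E$. Only the class of $b$ modulo $\gcd E$ matters. After restricting to it and rescaling, we have $\gcd E=1$. Put $n=|A|$ and $W=\max\{|d|\mid d\in E\}$. Forward chaining finds a new element, if one exists, in time polynomial in the sizes of the input and the current set.

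Suppose that $W>n$. Let $X$ be a finite stage of forward chaining, so that $(X\setminus A)+E\subseteq X$. Let $\nu(r)$ and $\alpha(r)$ count the elements of $X$ and $A$ in the class $r$ modulo $W$. Then

$$\nu(r)\le\alpha(r)+\nu(r+d)\qquad(d\in E).$$

Since $W$ or $-W$ is in $E$, each class meeting $X$ meets $A$. So at most $n$ classes meet $X$, and some class does not. That class can be reached from any $r$ by adding elements of $E$ and passing through distinct classes. Summing the inequalities along the way gives $\nu(r)\le n$. Hence $|X|\le n^2$, and forward chaining stops in polynomial time.

Suppose that $W\le n$ and $E$ has elements of both signs. Every point of an interval $[x-W,x+W]$ has a premise in the same interval. If the interval misses $A$, none of its points can be the first one derived. So the closure has at most $n(2W+1)$ elements.

Finally, suppose that $W\le n$ and, by symmetry, that all elements of $E$ are negative. List the closure in increasing order. Stop when it is exhausted, when $b$ is reached or passed, or when $W$ consecutive integers have been listed. In the last case, all greater integers are in the closure too, so in every case the answer is known.

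If $x$ is in the closure and $[x-W^2-W,x]$ misses $A$, then following premises and using the Frobenius bound shows that $x-j$ is in the closure for $W^2\le j<W^2+W$. The listing therefore stops before any such $x$, and it has at most $n(W^2+W+1)$ elements. ∎

The EXPSPACE-hard theories of Lemma 3 send information back from the very distant future. We now show that two clauses over one attribute cannot do so.

**Lemma 11.** *Let $W\ge1$, let $E_1,E_2,A\subseteq[-W,W]$ with $E_1,E_2\ne\emptyset$, and put $\theta=7W^3$. For $J\subseteq\mathbb Z$, let $C(J)$ be the least set which contains $A$ and every $x\in J$ such that $x+E_1$ or $x+E_2$ is contained in $C(J)$. Then $C(\mathbb Z)$ and $C([-\theta,\theta])$ agree on $[-W,W]$.*

*Proof.* Let $J$ be $\mathbb Z$ or $[-\theta,\infty)$, and put $C=C(J\cap(-\infty,\theta])$. We show that $C(J)$ and $C$ agree on $[-W,W]$. The lemma follows by using this for $J=\mathbb Z$, and then for the mirror image of the instance with $J=[-\theta,\infty)$.

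If both $E_1$ and $E_2$ have a non-negative element, no point above $W$ is ever derived, and we are done. So assume that all elements of $E_1$ are negative, and put $g=\gcd E_1\le W$.

An *escape* is a sequence $x_0,\dots,x_n$, $n\ge0$, in $(W,\infty)\setminus C$ with $x_{j+1}-x_j\in E_2$ for all $j<n$ and $x_n>\theta$. Let $H$ be the set of starting points of escapes. It contains $(\theta,\infty)$ and is disjoint from $C$. It has two further properties.

(a) *If $x\in H$ and $d\in E_1$, then $x-d\in H$.* Take an escape $x_0,\dots,x_n$ from $x$. We claim that $x_0-d,\dots,x_n-d$ is an escape. Otherwise, some of its points lie in $C$, and we let $x_j-d$ be the one derived first. It is not in $A$, and $j<n$. It was not derived by the first clause, because its premise $x_j$ is not in $C$. It was not derived by the second clause, because $x_{j+1}-d$ was not derived earlier. This is a contradiction.

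(b) *If $x>W$, $x\notin C$, and $x+E_i$ meets $H$, then $x\in H$.* For $i=1$, this follows from (a). For $i=2$, prepend $x$ to an escape.

Call the least element of $H$ in a class modulo $g$ the *base* of the class. There are at most $W$ bases, and $(W,\theta]$ contains $W+1$ disjoint intervals of length $3W^2$. So some interval $(p,p+3W^2]\subseteq(W,\theta]$ contains no base. Call a class *early* if its base is at most $p$, and *late* otherwise. By (a) and the Frobenius bound, every point above $p+W^2$ in an early class belongs to $H$. Put

$$C'=C\cup\{x\in H\mid x\text{ lies in a late class}\}.$$

The added points exceed $p+3W^2$, so it suffices to show $C(J)\subseteq C'$. To this end, let $x\in J\setminus C'$ and $i\in\{1,2\}$. We find $d\in E_i$ with $x+d\notin C'$.

- Let $x\le p+2W^2$. As $x\le\theta$ and $x\notin C$, some $x+d$ is outside $C$. It is at most $p+3W^2$, so it is outside $C'$.
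- Let $x>p+2W^2$ and $x\notin H$. Again $x\le\theta$, and some $x+d$ is outside $C$. By (b), it is outside $H$ too.
- Let $x>p+2W^2$ and $x\in H$. Then the class of $x$ is early. All points of $x+E_i$ exceed $p+W^2$, so it suffices to find one in an early class. For $i=1$, any $d$ will do. For $i=2$, take an escape $x_0,x_1,\dots$ from the base $x_0\le p$ of the class of $x$. Then $x_1\in H$ and $x_1\le p+W$, so the class of $x_1$ is early. Take $d=x_1-x_0$. ∎

**Theorem 12** (two clauses, upper bound). *Entailment from two clauses belongs to EXPTIME.*

*Proof.* Let $W\ge1$ bound the absolute values of all time points in the instance. We show that forward chaining may be confined to the times in $[-7W^3,7W^3]$. If the heads have the same attribute, this is Lemma 11.

Otherwise, there are two attributes, and every atom has just one possible set of premises. Suppose the goal is derivable. Consider chains which start at the goal and repeatedly pass from an atom outside $A$ to one of its premises. Each atom of a chain is obtained before its predecessor, so there is no infinite chain. The atoms on the chains suffice to derive the goal.

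Suppose a chain ends at a time above $4W$. For $j=1,2,3$, take its last atom with time at most $(j+1)W$. This atom and all subsequent ones have times above $jW$. Two of the three atoms have the same attribute. The segment between them moves forward in time and stays above $W$. Repeating shifted copies of it gives an infinite chain, a contradiction. By symmetry, all chains stay in $[-4W,4W]$. ∎

We turn to the lower bounds, all of which use one attribute. Take a separated network with seeds $S$ and disjunctive solution $Z$. We simulate it by the clauses $D_1\Rightarrow\{0\}$ and $D_2\Rightarrow\{0\}$, with the intended model

$$X=\kappa(Z)\cup\{x\in\mathbb Z\mid x\text{ is not a code}\}. \tag{2}$$

Say that color $i$ is *admissible* at $x$ if $x+D_i\subseteq X$.

**Lemma 13.** *The set $X$ is a model of both clauses, and some color is admissible at every $x\in X\setminus\kappa(S)$.*

*Proof.* By Lemma 6(1), color $i$ is admissible at $\kappa(v^t)$ iff all edges of color $i$ leaving $v$ are true at $t$. This gives both claims for codes. A non-code $x$ belongs to $X$, and by Lemma 6(2), one of $x+D_1$ and $x+D_2$ consists of non-codes. ∎

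The difficulty is that the non-codes have to be derived from a short antecedent $A$. A third clause does this easily.

**Theorem 14** (three clauses). *Entailment from three clauses is EXPSPACE-hard, even for one attribute and a bounded number of atoms in the instance.*

*Proof.* Apply the disjunctive version of Lemma 5 to the EXPSPACE family and split the network. Then double all offsets and the times of all seeds. All atoms of $Z$ now have even times. Hence $X$ is also a model of the third clause $\{-2m,-m\}\Rightarrow\{0\}$.

Premises of the normalized clauses of $\Pi_N$ have time at most $1$. By the note after Lemma 3 and by Lemma 5(3), all times in $Z$ are therefore at least $-2K(N^2+2)$. So we can compute a lower bound $\lambda$ for $\kappa(Z)+(D_1\cup D_2)$.

Let $A$ consist of $\kappa(S)$ and the non-codes in $[\lambda,\lambda+2m-1]$. Its size is bounded, and its closure is contained in $X$. The third clause derives all non-codes from $\lambda$ on. By Lemma 6(1) and induction along the construction of $Z$, the first two clauses then derive $\kappa(Z)$. Thus $\kappa(\mathsf h_1^0)$ is in the closure iff $\gamma_N\in[S_N]_{\Pi_N}$. ∎

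Without the third clause, the non-codes must be derived by $D_1$ and $D_2$, whose elements are exponentially large. We let six short, widely spaced segments of $X$ grow to the right and support each other until they meet. For this to work, certain vertices must hold throughout the growth and stop holding afterwards. We therefore need a timer.

**Lemma 15.** *Given $L\ge2$ in binary, one can construct in polynomial time a number $T\ge4L$ and a network with seeds in whose disjunctive solution a vertex $\mathsf z$ holds exactly on $[-3L,T]$. The numbers of vertices and edges are bounded, all offsets are negative and of absolute value $O(\log L)$, and membership in the solution is decidable in polynomial time.*

*Proof.* Let $n$ be least with $2^{n-1}\ge7L$. For $t=jn+i$ with $j\ge0$ and $0\le i<n$, define a triple $\sigma(t)$ of bits: $\sigma_1(t)=1$ iff $i=n-1$; $\sigma_2(t)=1$ iff $2^i$ divides $j$; and $\sigma_3(t)$ is bit $i$ of $j$. For $t\ge n$,

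$$\sigma_1(t)=\sigma_1(t-n),\qquad \sigma_2(t)=\sigma_1(t-1)\vee\bigl(\sigma_2(t-1)\wedge\neg\sigma_3(t-1)\bigr),\qquad \sigma_3(t)=\sigma_3(t-n)\oplus\sigma_2(t).$$

Take the eight triples as attributes. Express this recurrence by clauses with one premise at time $-1$ and one at time $-n$. Omit the clauses whose premise at time $-1$ has $\sigma_1=\sigma_3=1$. Add $\{\sigma^{-1}\}\Rightarrow\{\mathsf z^0\}$ for every triple $\sigma$.

The closure of $\{\sigma(t)^t\mid0\le t<n\}$ consists of the atoms $\sigma(t)^t$ and $\mathsf z^{t+1}$ for $0\le t<(2^{n-1}+1)n$. Apply Lemma 5 and shift the seeds so that $\mathsf z$ starts at $-3L$. Membership is decided using the definition of $\sigma(t)$ and Lemma 5(3). ∎

**Theorem 16** (two clauses, lower bound). *Entailment from two clauses is EXPTIME-hard, even for one attribute.*

*Proof.* *The network.* Apply the disjunctive version of Lemma 5 to the EXPTIME family, and call the result the *main network*. Put $L=K(N-4)$. By Lemma 5(1), each offset $\delta$ either lies in $[-K,-1]$ or satisfies $\delta+L+2\in[-5K,-1]$. Call edges of the second kind *long*.

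Add a disjoint copy of the timer from Lemma 15. Shift the seeds and the goal of the main network together so that their times are at least $T$. As all offsets are negative, its solution has no atom before time $T$.

Add three pairs of vertices, the members of each pair reading each other with offset $-1$ in both colors. Let $\mathsf g,\mathsf o,\mathsf o'$ be members of the respective pairs. Both members of the first pair are seeds at time $T+L$. Thus $\mathsf g$ holds exactly from $T+L$ on, while $\mathsf o$ and $\mathsf o'$ never hold.

Replace each long edge $\varepsilon=(v,\delta,w)$ by $(v,\delta+L+2,\mathsf u_\varepsilon)$, keeping its colors. Here $\mathsf u_\varepsilon$ is one of the following new vertices, whose outgoing edges are listed as pairs (offset, vertex read).

| vertex | color 1 | color 2 |
|---|---|---|
| $\mathsf u_\varepsilon$ | $(-L-1,\mathsf d_\varepsilon)$, $(-1,\mathsf g)$ | $(-1,\mathsf o)$ |
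| $\mathsf d_\varepsilon$ | $(-1,w)$ | $(L-1,\mathsf k)$ |
| $\mathsf k$ | $(-1,\mathsf o')$ | $(L-1,\mathsf z)$ |

In the disjunctive solution, $\mathsf k$ holds exactly on $[-4L+1,T-L+1]$. The vertex $\mathsf d_\varepsilon$ holds at $t$ iff $w$ holds at $t-1$ or $t\in[-5L+2,T-2L+2]$. In particular,

$$\mathsf k\text{ and all }\mathsf d_\varepsilon\text{ hold throughout }[-3L,2L]. \tag{3}$$

Further, $\mathsf u_\varepsilon$ holds at $t$ iff $t>T+L$ and $w$ holds at $t-L-2$. So a replacement edge can be true only when the long edge would be true. It is true whenever the long edge reads a true atom of time at least $T$. Hence the solution on the main network is unchanged.

Before time $T$, only the timer, $\mathsf k$, and the vertices $\mathsf d_\varepsilon$ can hold. Membership in the solution is therefore decidable in polynomial time for times below $T$.

Call the edges with offset $-L-1$ *backward* and those with offset $L-1$ *forward*. The other edges are *short*, and their offsets lie in $[-\ell,-1]$ for some $\ell=O(\log N)$.

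*The codes.* Let $\varphi$ be $2$ on the timer, $1$ on $\mathsf k$ and on the pair of $\mathsf o'$, and $0$ elsewhere. Let $\psi$ be $2$ on all $\mathsf d_\varepsilon$, $1$ on $\mathsf k$, and $0$ elsewhere. Split the network, letting twins inherit these values. Take $m=20\cdot7^{|V|}$ and use the Chinese remainder theorem to arrange, in addition, that

$$r_v\equiv\varphi(v)\pmod 4,\qquad r_v\equiv\psi(v)\pmod 5 .$$

Put $\Lambda=mL$ and $\omega=m(\ell+1)$. As $N$ is large, $\omega<\Lambda$. The elements of $D_1$ and $D_2$, which we call *steps*, have the following form, where $1\le\eta\le\omega$.

| edge | color | step | mod 4 | mod 5 |
|---|---|---|---|---|
| short | 1 | $-\eta$ | $0$ | any |
| backward | 1 | $-\Lambda-\eta$ | $0$ | $2$ |
| short | 2 | $-\eta$ | $0$ | $0$ |
| forward | 2 | $\Lambda-\eta$ | $1$ | $-1$ |

Let $S$ be the set of all seeds and let $X$ be given by (2). We need two observations.

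(a) *Color $1$ is admissible at every $x\equiv3\pmod4$.* Indeed, all points of $x+D_1$ are congruent to $3$ modulo $4$, and no code is.

(b) *Color $2$ is admissible at every $x\in[-2\Lambda,\Lambda)$ with $x\not\equiv0,1\pmod5$.* Indeed, the points of $x+D_2$ lie in $[-3\Lambda,2\Lambda)$ and are not divisible by $5$. A code among them belongs to a twin of $\mathsf k$ or of some $\mathsf d_\varepsilon$, so it is in $X$ by (3).

*The instance.* We take the clauses $D_1\Rightarrow\{0\}$ and $D_2\Rightarrow\{0\}$ and the antecedent

$$A=\kappa(S)\cup\Bigl(X\cap\bigcup_{\rho=-2}^{3}[\rho\Lambda-\omega,\ \rho\Lambda-1]\Bigr).$$

The number $m$ is a constant, so the six intervals have length $O(\log N)$. They involve only times below $3L<T$. Thus $A$ is computable in polynomial time. By Lemma 13, its closure is contained in $X$. We show that the closure contains all non-negative elements of $X$. This finishes the reduction, since the code of either twin of the goal is positive.

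*Correctness.* Let $R$ be the set of elements of $X$ outside the closure. By Lemma 13, some color is admissible at each $x\in R$. For each admissible color $i$, the set $x+D_i$ meets $R$, since otherwise $x$ would be derived. So we can walk in $R$ indefinitely, choosing any admissible color at each point and then taking some step of that color. To *prefer* a color means to choose it whenever it is admissible.

A stretch of the walk in which color $1$ is preferred has at most three forward steps. Indeed, each forward step increases the residue modulo $4$ by one, no other step changes it, and by (a) no forward step starts at residue $3$.

Suppose that $R$ has a non-negative element. Walk from it, preferring color $1$. All but at most three steps move left, each by less than $2\Lambda$. Hence the walk visits some $x_0\in R\cap[0,2\Lambda)$.

Start a new walk at $x_0$. Write its current point as $\rho\Lambda+\tau$, where $\rho$ is the number of forward steps so far minus the number of backward steps. Then $\tau$ starts at $x_0$ and decreases in each step by an amount in $[1,\omega]$. Prefer color $1$ while $\rho\ge0$ and color $2$ while $\rho<0$. Stop as soon as $\tau<0$, so that finally $\tau\in[-\omega,-1]$. We claim that $-2\le\rho\le3$ throughout.

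Each maximal stretch with $\rho\ge0$ starts with $\rho=0$ and has at most three forward steps. So $\rho\le3$.

Suppose that $\rho$ reaches $-3$, and consider the first time it does. The last two steps which are not short are then backward steps, from $\rho=-1$ to $-2$ and from $-2$ to $-3$. These two steps and the short steps between them all start in $[-2\Lambda,\Lambda)$, with color $2$ preferred. The first of the two has color $1$. By (b), it starts at residue $0$ or $1$ modulo $5$, so it ends at residue $2$ or $3$. By (b) again, the next step has color $2$, and if it is short, it preserves the residue. The same then applies to each following step. So the second backward step would have color $2$, which is impossible.

This proves the claim. The walk thus ends at a point of $X$ in one of the six intervals. That point belongs to both $A$ and $R$, a contradiction. ∎

Theorems 10, 12, 14, and 16, together with Proposition 1, give the classification.

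**Corollary 17** (trichotomy). *Fix a finite non-empty $Y$ and $k\ge1$. Entailment of a formula from at most $k$ clauses is in P for $k=1$, EXPTIME-complete for $k=2$, and EXPSPACE-complete for $k\ge3$.* ∎

*Remark 2.* A formula $E\Rightarrow F$ is equivalent to $|F|$ clauses. Corollary 17 therefore also holds for arbitrary theories, with $k$ bounding the sum of the sizes of their consequents.

## 7 Conclusion

Both upper bounds of [10] are tight, and they remain tight for one formula of bounded size over one attribute. For one formula over one attribute, EXPSPACE-hardness begins at antecedents of sizes two and three. For theories of clauses, it begins at three clauses. None of these numbers can be lowered unless EXPTIME equals EXPSPACE.

Some finer questions remain open. The proof of Theorem 16 uses one non-predictive clause and an antecedent $A$ of unbounded size, and we have not determined the complexity for two clauses when either feature is excluded. We also do not know the least bound on $|F|$ for which one formula is EXPSPACE-hard. By Remark 2, it is at least three unless EXPTIME equals EXPSPACE.
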